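# Fixed Chebyshev Bases for Sum-of-Squares Optimization Need Polynomially Many Terms Already in Two Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper addresses whether the semidefinite program (SDP) at the end of Chebyshev-proxy-based distributed optimization can stay small for multivariate objectives. In one variable, $\mathcal O(\log(1/\epsilon))$ Chebyshev terms give $\epsilon$ globally optimal values of analytic objectives. We prove that i) in two variables, every set of Chebyshev or Fourier terms fixed before the objective is known needs $\Omega(\epsilon^{-1/150})$ elements, even for objectives of degree six and however high the degrees of the terms are, ii) a polynomial lower bound also holds when one variable uses arbitrary fixed functions and the other uses all Chebyshev terms up to some degree, and iii) in three variables, one explicit polynomial needs $\Omega(\epsilon^{-1/300})$ terms even if they are chosen for it. Bounds on the number of terms do not follow from degree bounds. In every fixed dimension, we give a lacunary basis of polylogarithmic size for polynomials with finitely many interior minimizers of homogeneous growth, some of which require polynomially large degree. The lower bounds rest on an objective with three crossing valleys, along which distant frequencies cannot cancel. Bivariate SDPs with neither of the structures in i) and ii) are not covered.**

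## I. Introduction

Most distributed nonconvex optimization algorithms converge to stationary points, e.g., [1]. Proxy-based algorithms reach global optima instead. In CPCA [2] and E-CPCA [3], agents approximate their univariate objectives by Chebyshev polynomials, average the coefficients by consensus, and minimize the resulting proxy locally. E-CPCA performs the last step by a sum-of-squares (SOS) program in the Chebyshev basis. For analytic objectives, its matrices have order $\mathcal O(\log(1/\epsilon))$. The multivariate case is left as a future direction in [3].

For analytic objectives in a fixed dimension, approximation and consensus still involve only polylogarithmically many coefficients. The question is whether the SDP can be equally small. Existing SOS relaxations fall into two categories, i.e., dense and sparse ones.

Dense relaxations use all terms up to some degree [4]. On a box they converge at a polynomial rate [5], and exponentially if the minimizers are nondegenerate [6]. Lower bounds on their degree are known in several settings, e.g., [7], [8].

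Sparse relaxations use few terms, possibly of very high degree, and can be exponentially smaller. For regular polygons, Fawzi, Saunderson and Parrilo [9] replace a linear number of frequencies by a logarithmic one, in the spirit of [10]. A degree bound therefore does not limit the size of a sparse relaxation.

The closest results on two variables are due to Scheiderer. Every nonnegative bivariate trigonometric polynomial is exactly an SOS [11], but the degree cannot be bounded uniformly [12]. Moreover, no finite SDP is exact for all bivariate sextics [13]. These statements leave room for a sparse basis of size $\mathrm{polylog}(1/\epsilon)$. Quantitative bounds for general SDPs [14]–[16] concern a growing number of variables and do not decide the question.

We show that no such basis exists. The main contributions are summarized as follows.

1) For bivariate sextics, every objective-independent set of frequencies needs $\Omega(\epsilon^{-1/150})$ elements (Theorem 5). This covers every sparse Chebyshev relaxation with a fixed support and every translation-equivariant semidefinite lift. To our knowledge, it is the first polynomial lower bound in two variables that places no restriction on the degree.
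2) Keeping the univariate SDP of E-CPCA in one variable and using arbitrary fixed functions in the other requires size $\Omega(\epsilon^{-1/28})$ (Theorem 6). In three variables, a single polynomial needs $\Omega(\epsilon^{-1/300})$ terms, even if they depend on the objective (Theorem 7).
3) Sparse bases do give exponential savings for polynomials with finitely many interior minimizers of homogeneous growth, even degenerate ones (Theorem 8).

*Notations.* $\|\cdot\|$ is the Euclidean norm. The sine of a vector is taken entrywise, and $\partial_e$ is the derivative along $e$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Lemmas 1–4 and Theorems 5–7.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider $N$ agents that aim to compute

$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad X=[-1,1]^d. \tag{1}$$

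We grant every agent exact knowledge of $f$, so the lower bounds hold for every network. The hard objectives are polynomials of bounded degree, and thus are their own proxies.

For a finite set $\Lambda\subset\mathbb R^d$, let $\mathcal E(\Lambda)$ consist of the functions

$$u(\phi)=\sum_{\omega\in\Lambda}c_\omega e^{\mathrm i\omega\cdot\phi},$$

where the $c_\omega$ are complex vectors of any common length. The functions $\|u\|^2$ are the Hermitian SOS with a Gram matrix indexed by $\Lambda$.

**Definition 1.** *The set $\Lambda$ certifies $f$ to accuracy $\epsilon$ if some $u\in\mathcal E(\Lambda)$ satisfies*

$$\Big|\,\|u(\phi)\|^2-\big(f(\sin\phi)-f^*\big)\Big|\le\epsilon,\qquad\forall\phi\in\mathbb R^d. \tag{2}$$

This definition covers two classes of SDPs.

• *Chebyshev SDPs.* Choose any set $S$ of products of Chebyshev polynomials, and maximize $t$ subject to

$$f-t=\sum_{\mu,\nu\in\{0,1\}^d}\sigma_{\mu\nu}\prod_{k=1}^d(1-x_k)^{\mu_k}(1+x_k)^{\nu_k}, \tag{3}$$

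where each $\sigma_{\mu\nu}$ is an SOS of polynomials in the span of $S$. For $d=1$, this includes the program of [3]. The function $T_k(\sin\phi)$ has frequencies $\pm k$, and $1\pm\sin\phi=\frac12|1\mp\mathrm ie^{\mathrm i\phi}|^2$. Hence, a feasible $t\ge f^*-\epsilon$ gives (2) for a set $\Lambda$ that depends only on $S$ and has at most $6^d|S|$ elements.

• *Equivariant lifts.* A semidefinite lift of order $r$ expresses the slack $f(\sin\phi)-f^*$ as $\operatorname{tr}(P_fQ(\phi))$, with positive semidefinite $r\times r$ matrices [17]. We allow an error $\epsilon$. The lift is translation-equivariant if $Q(\phi)=\rho(\phi)Q(0)\rho(\phi)^*$ for a continuous representation $\rho$ of the torus [18]. Then $u=P_f^{1/2}\rho(\phi)Q(0)^{1/2}$ satisfies (2) in the Frobenius norm. Its frequencies are among the at most $r$ weights of $\rho$.

### B. Preliminaries

• *Bernstein's Inequality:* If a vector-valued exponential sum $g$ on $\mathbb R$ has all its frequencies in $[-n,n]$, then $\sup\|g^{(k)}\|\le n^k\sup\|g\|$.

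• *Filtering:* Splitting an exponential sum into separated groups of frequencies is a classical device; see, e.g., [19]. We need the following form.

**Lemma 1.** *Let $w>0$ and $K\ge1$. Suppose that the finite sum $g(t)=\sum_{\nu\in\Gamma}c_\nu e^{\mathrm i\nu t}$ satisfies $\|g(t)\|\le A(1+|t|/w)^5$ on $\mathbb R$. Let $\Gamma'\subseteq\Gamma\cap[-K/w,K/w]$ have at most $r$ elements and lie at distance at least $1/w$ from $\Gamma\setminus\Gamma'$. Then $\tilde g(t)=\sum_{\nu\in\Gamma'}c_\nu e^{\mathrm i\nu t}$ satisfies*

$$\|\tilde g^{(k)}(t)\|\le CrA(K/w)^k,\qquad |t|\le w,\quad k=0,1,2.$$

*Proof.* By rescaling, let $w=1$. Fix a smooth $\psi\ge0$ with integral one and support in $[-\frac14,\frac14]$. Put $E=\Gamma'+[-\frac12,\frac12]$. The multiplier $\mathbf 1_E*\psi$ equals one on $\Gamma'$ and zero on $\Gamma\setminus\Gamma'$. Hence $\tilde g=\theta*g$, where

$$\theta(s)=\frac1{2\pi}\Big(\int_Ee^{\mathrm i\nu s}d\nu\Big)\Big(\int\psi(\nu)e^{\mathrm i\nu s}d\nu\Big).$$

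The $k$-th derivative of the first integral is at most $r(2K)^k$ in modulus. The second integral is a fixed Schwartz function. For $|t|\le1$, we obtain $\|\tilde g^{(k)}(t)\|\le A\int|\theta^{(k)}(s)|(2+|s|)^5ds\le CrAK^k$. □

• *Gevrey Functions:* We call $v$ Gevrey if $|\partial^\alpha v|\le C^{|\alpha|+1}(\alpha!)^2$ for all $\alpha$. This class contains cutoff functions. It is closed under products and under composition with analytic functions, with constants that depend only on those of the data. Periodic Gevrey functions have Fourier coefficients of size $\mathcal O(e^{-c\sqrt{\|\omega\|}})$ [20]. We write $\|v\|_A$ for the sum of the moduli of the Fourier coefficients. This norm is submultiplicative and dominates $\sup|v|$.

## III. Lower-Bound Framework

The argument has three stages. We construct an objective with three crossing valleys, choose their directions away from the differences of the frequencies, and separate the frequencies along each valley.

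### A. Construction of the Hard Objectives

For real $h$, let

$$p_h(\xi,\eta)=\xi^2(\eta^2-\xi^2)^2+h^4(\eta^2-\xi^2)+h^6. \tag{4}$$

This is a relative of the Motzkin polynomial and of the example in [21]. It is nonnegative. Indeed, put $q=\eta^2-\xi^2\ge-\xi^2$. If $\xi^2\le h^2$, then $h^4q+h^6\ge0$. Otherwise, $p_h\ge h^2(q^2+h^2q+h^4)\ge0$.

On the lines $\xi=\pm\eta$, the polynomial equals $h^6$. On the line $\xi=0$, it equals $h^6+h^4\eta^2$. Thus a square root $u$ must be very small on two lines, yet grow linearly along a third line through their crossing. A slowly varying function cannot do this, since its gradient at the crossing is determined by the first two lines. High frequencies aligned with the lines can, so we let the directions vary.

For $0<h\le1$ and $a\in[0,1]$, define

$$f_{h,a}(x)=p_h(x_1-ax_2,\,x_2),\qquad e_j=(a+j,\,1),\quad j\in\{-1,0,1\}. \tag{5}$$

These sextics satisfy $0\le f_{h,a}\le69$ on $X$ and $0\le f_{h,a}^*\le h^6$. Therefore, a certificate of accuracy $h^6$ satisfies

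$$f_{h,a}(\sin\phi)-2h^6\le\|u(\phi)\|^2\le f_{h,a}(\sin\phi)+h^6,\qquad\forall\phi\in\mathbb R^2. \tag{6}$$

**Lemma 2.** *Suppose that (6) holds, and put $w=h^{3/5}$. For all real $t$,*

$$\|u(te_{\pm1})\|\le Ch^3(1+|t|/w)^5,\qquad\|u(te_0)\|\le Ch^2w(1+|t|/w)^5. \tag{7}$$

*Moreover,*

$$\|u(te_0)\|\ge h^2t/2,\qquad 4h\le t\le1/3. \tag{8}$$

*Proof.* At $x=\sin(te_j)$, put $\xi=x_1-ax_2$ and $\eta=x_2$. For all real $t$, both are $\mathcal O(|t|)$, and

$$\xi-j\eta=\sin((a+j)t)-(a+j)\sin t=\mathcal O(|t|^3).$$

So one factor of $\xi(\eta-\xi)(\eta+\xi)$ is $\mathcal O(|t|^3)$, and the first term of (4) is at most $Ct^{10}=Ch^6(t/w)^{10}$.

For $j=\pm1$, the second term is at most $Ch^4t^4\le Ch^6(t/w)^4$. For $j=0$, it is at most $h^4t^2=h^4w^2(t/w)^2$. Since $h\le w$, (7) follows.

For $j=0$ and $0\le t\le1/3$, we have $\eta\ge0.98t$ and $|\xi|\le t^3/3$, so $\eta^2-\xi^2\ge t^2/2$. By (6), $\|u(te_0)\|^2\ge h^4t^2/2-h^6$. This is at least $h^4t^2/4$ when $t\ge4h$. □

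### B. Choice of the Directions

We call $a$ *$\kappa$-generic* for $\Lambda\subset\mathbb R^2$ if

$$|(\omega-\omega')\cdot e_j|\ge\kappa\|\omega-\omega'\|,\qquad\forall\omega,\omega'\in\Lambda,\ j\in\{-1,0,1\}. \tag{9}$$

**Lemma 3.** *Let $|\Lambda|\le r$, let $J\subseteq[0,1]$ be an interval, and put $\kappa=|J|/(24r^2)$. The $\kappa$-generic points fill at least half of $J$.*

*Proof.* Fix $j$ and a unit vector $\zeta$. If $|\zeta_1|\le1/4$, then $|\zeta\cdot e_j|\ge|\zeta_2|-1/2>\kappa$ for every $a$. Otherwise, the set of $a$ with $|\zeta_1(a+j)+\zeta_2|<\kappa$ has length at most $8\kappa$. There are at most $3r^2/2$ nontrivial conditions in (9). Together they exclude length at most $12r^2\kappa=|J|/2$. □

### C. Separation of the Frequencies

Along generic valleys, distant frequencies cannot cancel. Every group of nearby frequencies must then obey (7) by itself, up to a factor $Cr$.

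**Lemma 4.** *Let $|\Lambda|\le r$, and let $a$ be $\kappa$-generic for $\Lambda$, with $0<\kappa\le1$. If some $u\in\mathcal E(\Lambda)$ satisfies (6), then*

$$r^3\ge c\,\kappa\,h^{-1/5}.$$

*Proof.* Put $w=h^{3/5}$, $\varrho=h^{1/5}$ and $K=3r/\kappa$, so that $h/w=\varrho^2$. If $K\varrho>1/4$, the claim holds. Assume $K\varrho\le1/4$.

Join two frequencies if their distance is less than $1/(\kappa w)$. The connected components, called clusters, have diameter at most $r/(\kappa w)$. In each cluster $\mathcal C$, fix an element $\omega_{\mathcal C}$ and put

$$u_{\mathcal C}(\phi)=\sum_{\omega\in\mathcal C}c_\omega e^{\mathrm i(\omega-\omega_{\mathcal C})\cdot\phi}.$$

Then $u=\sum_{\mathcal C}e^{\mathrm i\omega_{\mathcal C}\cdot\phi}u_{\mathcal C}$.

Fix $\mathcal C$ and $j$, and consider $g(t)=e^{-\mathrm it\omega_{\mathcal C}\cdot e_j}u(te_j)$. Since $\|e_j\|\le3$, the frequencies of $g$ that come from $\mathcal C$ lie in $[-K/w,K/w]$. By (9), they are at distance at least $1/w$ from all the others. Hence Lemma 1 applies with $\tilde g(t)=u_{\mathcal C}(te_j)$.

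For $j=\pm1$, Lemma 1 and (7) give

$$\|u_{\mathcal C}(0)\|\le Crh^3,\qquad\|\partial_{e_{\pm1}}u_{\mathcal C}(0)\|\le Crh^3K/w.$$

Since $e_0=(e_1+e_{-1})/2$, the second bound also holds for $\partial_{e_0}u_{\mathcal C}(0)$. For $j=0$, they give

$$\|\partial_{e_0}^2u_{\mathcal C}(te_0)\|\le Crh^2K^2/w,\qquad|t|\le w.$$

Applying Taylor's formula and summing over at most $r$ clusters, we obtain

$$\|u(te_0)\|\le Cr^2\Big(h^3+\frac{h^3Kt}{w}+\frac{h^2K^2t^2}{w}\Big),\qquad0\le t\le w. \tag{10}$$

Choose $t=w\varrho/K=h/(K\varrho)$. Then $4h\le t\le w/3\le1/3$, so both (8) and (10) apply. Dividing by $h^2t$ yields

$$\frac12\le Cr^2\Big(\frac ht+\frac{Kh}{w}+\frac{K^2t}{w}\Big)=Cr^2(K\varrho+K\varrho^2+K\varrho).$$

Thus $r^2K\varrho\ge c$, which is the claim. □

## IV. Complexity Analysis

### A. Lower Bounds

Let $\mathcal F$ be the set of bivariate polynomials of total degree at most six with $|f|\le1$ on $X$.

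**Theorem 5.** *If one set $\Lambda\subset\mathbb R^2$ certifies every $f\in\mathcal F$ to accuracy $\epsilon\in(0,1/69]$, then*

$$|\Lambda|\ge c\,\epsilon^{-1/150}.$$

*The same bound, with another constant, holds for $|S|$ in (3) and for the order of any translation-equivariant lift that is $\epsilon$-accurate on $\mathcal F$.*

*Proof.* Put $r=|\Lambda|$ and $h=(69\epsilon)^{1/6}$. By Lemma 3, some $a\in[0,1]$ is $\kappa$-generic with $\kappa=1/(24r^2)$. Since $f_{h,a}/69\in\mathcal F$, rescaling its certificate gives (6). Lemma 4 yields $r^5\ge ch^{-1/5}$, i.e., $r\ge c\epsilon^{-1/150}$. The last statement follows from Sec. II-A. □

The proof shows that a smaller set $\Lambda$ fails for at least half of the values of $a$.

Another natural extension of E-CPCA keeps its SDP in one variable and treats the other by grids, splines, binary digits or any other functions. The next theorem covers all such schemes when these functions are fixed in advance.

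**Theorem 6.** *Let $G$ be an $r$-dimensional space of arbitrary complex functions on $[-1,1]$, and let $n\ge1$ and $0<\epsilon\le1$. Suppose that for every $f\in\mathcal F$ there is a function*

$$u(x_1,\phi)=\sum_{k=-n}^{n}g_k(x_1)e^{\mathrm ik\phi},$$

*with every entry of every vector $g_k$ in $G$, such that $\big|\|u(x_1,\phi)\|^2-f(x_1,\sin\phi)+f^*\big|\le\epsilon$ for all $x_1\in[-1,1]$ and $\phi\in\mathbb R$. Then*

$$\max\{r,n\}\ge c\,\epsilon^{-1/28}.$$

*Proof.* Put $M=\lfloor(69\epsilon)^{-1/28}\rfloor$. We may assume $M\ge3$ and $n\le M$, since the claim is immediate otherwise. Put

$$h=1/M,\qquad\delta=h^{11/2},\qquad\sigma=h^3\delta^2,$$

so that $\sigma^2=h^{28}\ge69\epsilon$.

We first choose the location of the crossing. The restrictions of $G$ to the points $s_i=ih$, $1\le i\le M$, form a subspace of $\mathbb C^M$. Its orthogonal projector has trace at most $r$, so some diagonal entry is at most $r/M$. For the corresponding index $l$,

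$$|g(s_l)|^2\le\frac rM\sum_{i=1}^M|g(s_i)|^2,\qquad\forall g\in G. \tag{11}$$

Take $f(x)=\delta^4p_h(x_1-s_l,\,x_2/\delta)$. Then $f/69\in\mathcal F$ and $0\le f^*\le\sigma^2$. After rescaling, the hypothesis gives $u$ with

$$f-2\sigma^2\le\|u\|^2\le f+\sigma^2.$$

The entries of $v(x_1)=\partial_\phi u(x_1,0)$ belong to $G$. We show that $v$ is concentrated near $s_l$.

For $i\ne l$, put $\phi_i=\arcsin(\delta h|i-l|)\le2\delta$. The points $(s_i,\pm\sin\phi_i)$ lie in the two valleys where $f=\sigma^2$, so $\|u(s_i,\pm\phi_i)\|\le\sqrt2\sigma$. Bernstein's inequality gives $\|\partial_\phi^3u\|\le Cn^3$. A central difference then yields

$$\|v(s_i)\|\le\frac{\sqrt2\sigma}{\phi_i}+Cn^3\phi_i^2\le\frac{\sqrt2h^2\delta}{|i-l|}+Ch^{5/2}\delta.$$

Consequently,

$$\sum_{i\ne l}\|v(s_i)\|^2\le Ch^4\delta^2. \tag{12}$$

On the line $x_1=s_l$, we have $f=h^4\delta^2x_2^2+\sigma^2$. There $\|u\|\le2h^2\delta$, and thus $\|\partial_\phi^2u\|\le2n^2h^2\delta$. Also,

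$$\|u(s_l,0)\|\le\sqrt2\sigma,\qquad\|u(s_l,\phi)\|\ge h^2\delta\sin\phi-\sigma.$$

Taylor's formula at $\phi=1/(8n^2)$ gives

$$\|v(s_l)\|\ge h^2\delta\big(0.99-\tfrac18-24n^2h\delta\big)\ge h^2\delta/2, \tag{13}$$

where we used $n^2h\delta\le M^{-9/2}<1/100$.

Sum (11) over the entries of $v$. By (12) and (13), $\|v(s_l)\|^2\le C(r/M)\|v(s_l)\|^2$ and $v(s_l)\ne0$. Hence $r\ge cM$. □

In two variables, each fixed polynomial has an exact certificate [11]. Therefore, the hard objective has to vary with $\epsilon$. In three variables, one objective suffices, and the frequencies may be chosen with full knowledge of it.

**Theorem 7.** *Let $\xi=x_1-x_2x_3$ and*

$$f(x)=\xi^2(x_2^2-\xi^2)^2+x_3^{40}(x_2^2-\xi^2)+x_3^{60}.$$

*Every set $\Lambda\subset\mathbb R^3$ that certifies this polynomial to accuracy $\epsilon\in(0,2^{-60}]$ satisfies*

$$|\Lambda|\ge c\,\epsilon^{-1/300}.$$

*Proof.* By (4), $f\ge0$ and $f^*=f(0)=0$. Put $r=|\Lambda|$ and $\tau=\epsilon^{1/60}\le1/2$. Let $\Lambda'$ be the projection of $\Lambda$ onto the first two coordinates.

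By Lemma 3, some $a\in[\tau,2\tau]$ is $\kappa$-generic for $\Lambda'$ with $\kappa=\tau/(24r^2)$. Put $h=a^{10}$, so that $h^6\ge\epsilon$. The restriction of $f$ to $x_3=a$ is $f_{h,a}$. Hence, fixing $\phi_3=\arcsin a$ in the certificate gives an element of $\mathcal E(\Lambda')$ that satisfies (6). Lemma 4 yields $r^3\ge c\kappa a^{-2}$, and therefore $r^5\ge c/\tau$. □

Theorems 5 and 7 extend to higher dimensions by fixing the additional variables.

### B. Upper Bounds

For polynomials of bounded degree and norm, the dense basis of degree $n$ has error $\mathcal O(n^{-2})$ [5]. Thus $\mathcal O(\epsilon^{-d/2})$ terms always suffice, and the optimal sizes in Theorems 5 and 7 are $\epsilon^{-\Theta(1)}$. Far fewer terms suffice under the following assumption.

**Assumption 1.** *The polynomial $f$ has finitely many minimizers on $X$, all in the interior. For each minimizer $x^*$, there is an integer $k\ge1$ such that $(f(x)-f^*)/\|x-x^*\|^{2k}$ is bounded above and below by positive constants near $x^*$.*

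The nondegenerate case $k=1$ is the one in which dense relaxations converge exponentially [6]. For general $k$, we use dyadic frequencies as in [9]. Define

$$Q_n=\{-n^2,\dots,n^2\}^d,\qquad\Lambda_n=\bigcup_{i=0}^n\,(Q_n+2^iQ_n).$$

This set does not depend on $f$, and has $\mathcal O(n^{4d+1})$ elements for fixed $d$.

**Theorem 8.** *Suppose that Assumption 1 holds, and put $F(\phi)=f(\sin\phi)-f^*$. There are $c,C>0$, depending on $f$, such that for every $n\ge1$ some $u\in\mathcal E(\Lambda_n)$ satisfies*

$$\big\|F-\|u\|^2\big\|_A\le Ce^{-cn}.$$

*In particular, $\mathcal O(\log^{4d+1}(1/\epsilon))$ terms certify $f$ to accuracy $\epsilon$.*

*Proof.* The function $F$ has finitely many zeros on the torus. We first treat one of them, translated to the origin. Near it, $c_1\|\phi\|^{2k}\le F\le c_2\|\phi\|^{2k}$.

Choose $s\in(0,1)$ with $c_2s^{2k}\le c_1/2$, and put $\gamma=\frac12c_1(s/2)^{2k}$. Let $b\ge4/s$ be a power of two with $\gamma b^{2k}\ge c_1$. Take Gevrey functions $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, such that $\alpha=1$ for $\|y\|\le s/2$ and $\alpha=0$ for $\|y\|\ge s$. They can be taken as the cosine and sine of a cutoff.

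Put $\Phi_j(y)=b^{2kj}F(b^{-j}y)$. Since $F$ is analytic and vanishes to order $2k$, these functions are uniformly analytic on bounded sets. For $j\ge j_0$, with $j_0$ large, let $G_j$ be the $2\pi$-periodic function given on $[-\pi,\pi]^d$ by

$$G_j=\alpha^2\Phi_j+\gamma\beta^2.$$

The $G_j$ are uniformly Gevrey and satisfy $0\le G_j\le c_1/2$.

We claim that $H_j(y)=b^{2k}G_j(y)-G_{j+1}(by)$ has a square root that is Gevrey uniformly in $j$. Let $y\in[-\pi,\pi]^d$. Two overlapping cases cover this cell.

- If $\|by\|\le2$, then $\alpha(y)=1$ and $H_j(y)=\beta(by)^2(\Phi_{j+1}(by)-\gamma)$. The last factor is at least $\gamma$ on the support of $\beta(by)$.
- If $\|by\|\ge1$, then $b^{2k}G_j(y)$ is a convex combination of numbers that are at least $c_1$. Hence $H_j(y)\ge c_1/2$.

In both cases, the square root is a product of a Gevrey function and the root of a Gevrey function bounded away from zero. This proves the claim.

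Put $F_j(\phi)=b^{-2kj}G_j(b^j\phi)$. Then $F_{j_0}=F$ near the origin. For $L>j_0$, telescoping gives

$$F_{j_0}(\phi)=\sum_{j=j_0}^{L-1}b^{-2k(j+1)}H_j(b^j\phi)+F_L(\phi),\qquad\|F_L\|_A\le Cb^{-2kL}. \tag{14}$$

Now carry out this construction at every zero $z$, obtaining $F_{j_0}^z$. Choose a Gevrey partition $\chi^2+\sum_z\chi_z^2=1$, where $\chi$ vanishes near the zeros and $\chi_z$ is supported where $F_{j_0}^z=F$. Then

$$F=(\chi\sqrt F)^2+\sum_z\chi_z^2F_{j_0}^z.$$

Substitute (14) with the largest $L$ satisfying $b^L\le2^n$, and drop the terms $F_L$. Truncate the Fourier series of $\chi\sqrt F$, $\chi_z$ and $\sqrt{H_j}$ to $Q_n$. Each truncation costs $Ce^{-cn}$ in $\|\cdot\|_A$, and the weights in (14) are summable. The result is a sum of squares of functions with frequencies in $\Lambda_n$, within $Ce^{-cn}$ of $F$. Small values of $n$ are absorbed into $C$. □

**Remark 1.** Following [22], an agent can maximize $t-\|f(\sin\phi)-t-\|u\|^2\|_A$ over $t$ and the Gram matrix of $u\in\mathcal E(\Lambda_n)$. This is a finite SDP, and its value never exceeds $f^*$. Under Assumption 1, the value is within $Ce^{-cn}$ of $f^*$.

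Table I summarizes the results.

**TABLE I. Number of Terms Needed for Accuracy $\epsilon$**

| Variables | Objectives | Choice of terms | Number of terms |
|---|---|---|---|
| 1 | analytic | fixed | $\mathcal O(\log(1/\epsilon))$ [3] |
| 2 | one polynomial | adapted to $f$ | bounded [11] |
| 2 | the class $\mathcal F$ | fixed | $\Omega(\epsilon^{-1/150})$ and $\mathcal O(\epsilon^{-1})$ |
| 3 | the polynomial of Theorem 7 | adapted to $f$ | $\Omega(\epsilon^{-1/300})$ and $\mathcal O(\epsilon^{-3/2})$ |
| fixed $d$ | one polynomial under Assumption 1 | fixed | $\mathcal O(\log^{4d+1}(1/\epsilon))$ |

## V. Comparison with Degree Bounds

In this section, we show that degree and number of terms can differ exponentially. Let $f$ be a positive definite quartic form in four variables that is not an SOS. Such forms exist by Hilbert's theorem and the closedness of the SOS cone. Assumption 1 holds with $k=2$, so polylogarithmically many terms suffice.

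Suppose that $u$ satisfies (2), with $\epsilon\le1$, and has frequencies of norm at most $D\ge1$. We use the standard rescaling argument, as in [12], [13]. Let $0<\lambda\le D^{-3}$. On the unit ball, Bernstein's inequality shows that $u(\lambda y)/\lambda^2$ differs from its quadratic Taylor polynomial by $\mathcal O(D^3\lambda)$. Moreover,

$$\|u(\lambda y)\|^2/\lambda^4=f(y)+\mathcal O(\lambda^2+\epsilon/\lambda^4).$$

The form $f$ has positive distance from the closed cone of sums of squares of quadratic polynomials. Taking $\lambda$ to be a small multiple of $D^{-3}$ therefore forces $\epsilon\ge c\lambda^4$, i.e., $D\ge c\epsilon^{-1/12}$.

Thus a polynomial degree bound is compatible with an SDP of polylogarithmic size. Theorems 5 and 7 exclude such a saving for objectives with crossing valleys.

**Remark 2.** The lower bounds concern the size of certificates. They do not limit algebraic methods, such as the stationary-point approach of [2], or SDPs whose constraint matrices depend on $f$ in more general ways. The exponents have not been optimized.

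## VI. Conclusion

In this paper, we show that the small Chebyshev SDP of E-CPCA does not extend to all bivariate objectives. For sextics, every fixed set of Chebyshev or Fourier terms needs polynomial size in $1/\epsilon$, and so does every fixed treatment of one variable combined with the univariate SDP in the other. In three variables, one polynomial defeats even terms chosen for it. Under Assumption 1, a fixed lacunary basis recovers polylogarithmic size in every fixed dimension.

Two questions remain open here. We conjecture, but have not proved, that Theorem 5 extends to arbitrary objective-independent SDPs in two variables. We also do not know whether frequencies adapted to each bivariate sextic can achieve polylogarithmic size uniformly over $\mathcal F$.
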